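# Causal Inference in High-Dimensional Binary Outcome Models with Strong Signals and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the minimax rate for the sample average treatment effect on the treated in a sparse binary outcome model at every signal strength, from bounded coefficients to complete separation. The propensity score is not modelled. Suppose that $k$ of $p\ge n$ coefficients are non-zero, and that the covariate densities are $\alpha$-smooth in one continuous regressor. Observational data then attain the rate of a randomized experiment if and only if $k\log p\lesssim\max\{(n/\|\beta\|_2)^{1/2},\,n^{2\alpha/(4\alpha+1)}\}$. Under separation, this rate determines the net number of outcomes caused by treatment to order $\sqrt{k\log p}$, however large the sample. A balancing estimator computed by convex optimization attains the minimax rate without knowing the signal strength. Below the threshold, we obtain normal confidence intervals that remain valid up to and including separation.

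**Keywords:** Causal Parameters, High-dimensional Models, Minimax Rates, Separation, Weighting

## 1. Introduction

Covariates that predict a binary outcome almost perfectly leave little doubt about individual counterfactuals. This paper determines how much of that information carries over to an average causal effect when the covariates are high-dimensional and treatment assignment is unknown.

### 1.1. Motivation

Kong (2025) debiases a sparse generalized linear model (GLM) by balancing covariates weighted by the derivative of the link. No propensity model is required. The theory gives root-$n$ inference when $k\log p\ll\sqrt n$, up to a logarithm, and assumes that $\|\beta\|_2$ is bounded.

The supplementary simulations in that paper also take $\|\beta\|_2$ between 10 and 80. At the upper end, roughly ten of the 500 units have an outcome probability between 0.1 and 0.9. The link derivative is then close to zero for almost everyone, so few observations determine the balance conditions. The residual variance is also small, so a bias that is negligible relative to $n^{-1/2}$ may dominate the standard error.

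We ask what precision is attainable with such signals, and whether one can still dispense with a propensity model.

### 1.2. Contributions and Related Work

Let $\sigma\in[0,1]$ be the scale of the latent error. It plays the role of $1/\|\beta\|_2$, and $\sigma=0$ is complete separation. Let $\alpha\ge0$ be the smoothness of the covariate densities in one continuous regressor. Define
$$d=k\log p,\qquad \rho=d/n,\qquad \bar\sigma=\sigma+\rho,\qquad h=\rho^{1/(2\alpha+1)}.$$
We prove that the minimax rate, with no logarithmic gap, is
$$R_n(\sigma)=\sqrt{\frac{\bar\sigma}{n}}\left\{1+\frac{d}{\sqrt{n(\sigma+h)}}\right\}.\tag{1.1}$$
The first factor is the minimax rate in a randomized experiment. The second is the cost of unknown assignment.

Without smoothness, a stronger signal makes it harder to match an experiment: the sparsity threshold falls from $\sqrt n$ to $\sqrt{n\sigma}$. Smoothness in a single regressor stops this fall, at $n^{2/5}$ in the Lipschitz case. It does so although the propensity score may depend arbitrarily on the other $p$ covariates. For bounded signals, the same smoothness has no effect on the rate.

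The results relate to three lines of work. The first is debiasing without a propensity model, including Athey et al. (2018), Hirshberg and Wager (2021), Kong (2025), Meza (2025) and Gu et al. (2026), together with the GLM inference of Cai et al. (2023). These guarantees, and the related lower bounds of Cai and Guo (2017) and Bradic et al. (2019), are on the scale $n^{-1/2}$ or slower. The familiar rate $n^{-1/2}+d/n$ is the case $\sigma\simeq1$ of (1.1). To our knowledge, the rates and inference results for $\sigma\to0$ are new.

The second is binary regression with small noise. Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024) and Matsumoto and Mazumdar (2025) estimate the direction of $\beta$ under Gaussian designs. Our first-stage rate is the counterpart of theirs, whereas our subject is the causal effect. The use of one continuous regressor follows Manski (1985) and Horowitz (1992). A bandwidth of the form $h$ also appears in the threshold estimation problem of Feng et al. (2022).

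The third is sequential learning. Our weights use the response principle of Blackwell (1956) and the projected exponential weights of Herbster and Warmuth (2001). Haghtalab et al. (2023) use similar games for multicalibration. Our lower bound perturbs both nuisance functions in a common random direction, as in Robins et al. (2009) and Cai and Guo (2017).

### 1.3. Organization and Notations

Section 2 gives the model and estimator. Section 3 states the results, Section 4 concludes, and Appendix A contains the proofs.

We write $\|v\|_0$ for the number of non-zero entries of $v$, $\phi$ for the standard normal density, and $\wedge,\vee$ for minimum and maximum. The symbols $\lesssim$ and $\simeq$ denote inequality and equality up to constants. Positive constants $c,C$ never depend on $n,p,k$ or $\sigma$. Stochastic orders and limits hold along every sequence of laws satisfying the stated conditions, and hence uniformly. The expectations $E_P,E_Q$ hold estimated functions fixed.

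## 2. Causal Inference under Strong Signals

### 2.1. Problem Formulation

We observe independent random samples of $n$ controls ($D_i=0$) and $n$ treated units ($D_i=1$). Their covariates $X=(T,Z)\in\mathbb R\times\mathbb R^p$ have laws $P$ and $Q$, respectively, and the observed outcome is $Y_i=Y_i(D_i)$. In both groups,
$$Y(0)=1\{T-Z^\top\eta\ge\sigma\varepsilon\},\tag{2.1}$$
where $\varepsilon$ is independent of $X$ and has known distribution function $g$. Both $\eta$ and $\sigma$ are unknown. The binary outcome $Y(1)$ is unrestricted.

Write $m(X)=E[Y(0)\mid X]$. For $\sigma>0$, (2.1) says that $Y(0)$ is unconfounded and $m(X)=g(X^\top\beta)$ with $\beta=(1,-\eta)/\sigma$.

**Assumption 2.1.** The link is twice continuously differentiable, $g'>0$, and $g(x)+g(-x)=1$. For a constant $K$,
$$g'(x)+(1+|x|)|g''(x)|\le K(1+|x|)^{-4},\qquad g'(x)\le K(1+|x|)g(x)\{1-g(x)\}.$$

This covers the logistic, probit and Student $t_\nu$ links with $\nu\ge3$.

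For $\alpha>0$, call a function on $\mathbb R$ *$\alpha$-smooth* if its derivatives of orders $0,\dots,j=\lceil\alpha\rceil-1$ are bounded by $K$ and the last is Hölder with exponent $\alpha-j$ and constant $K$. For $\alpha=0$, require only that the function be bounded by $K$.

**Assumption 2.2.**

- (a) $\|\eta\|_0\le k$.
- (b) $1/K\le dQ/dP\le K$.
- (c) $E_P\exp\{(v^\top Z)^2/K^2\}\le2$ for all unit vectors $v$.
- (d) The densities $f_P(\cdot\mid z)$ and $f_Q(\cdot\mid z)$ of $T$ given $Z=z$ are $\alpha$-smooth.
- (e) With $\underline f(z)=\inf_{|u|\le1}f_P(z^\top\eta+u\mid z)$, the smallest eigenvalue of $E_P[\underline f(Z)ZZ^\top]$ is at least $1/K$.

**Assumption 2.3.** $k\ge1$, $p\ge n$ and $d/n\to0$.

Let $\mathcal M(\sigma)$ be the set of laws satisfying (2.1) and Assumption 2.2. Part (b) is overlap, and (e) requires covariate variation near the decision boundary. Under overlap, (d) holds if the population density of $T$ given $Z$ and the propensity score are smooth in $T$. The vector $Z$ may include a constant and discrete variables. Corollary 3.3 treats designs without a designated regressor $T$.

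Our target is the sample average treatment effect on the treated,
$$\tau=\frac1n\sum_{i:D_i=1}\{Y_i(1)-Y_i(0)\}.$$
Thus $n\tau$ is the attributable effect of Rosenbaum (2001). Corollary 3.2 covers the counterfactual mean $\mu_c=n^{-1}\sum_{i:D_i=1}m(X_i)$ studied by Kong (2025).

### 2.2. Debiased Estimation Procedure

Put $a=\alpha\wedge1$ and $G(x)=\int_{-\infty}^xg$. Fix a bounded kernel $\kappa$ on $[-1,1]$ with integral one and vanishing moments of positive integer order less than $\alpha$. Let $W$ be a sufficiently large constant, depending on $K$ and $g$. For a training size $n_1\le n/4$, define $\rho_1,\bar\sigma_1,h_1$ by replacing $n$ with $n_1$ in $\rho,\bar\sigma,h$.

**Algorithm 1.** Divide the controls into sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of size $n_1$ and a remainder $\mathcal S_4$ of size $N$.

**Step 1.** For each $s\in\{\rho_1,2\rho_1,\dots\}\cap(0,2]$, minimize $L_s(b)+W\sqrt{s\log p/n_1}\,\|b\|_1$, where
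$$L_s(b)=\frac1{n_1}\sum_{i\in\mathcal S_1}\left\{sG\Big(\frac{T_i-Z_i^\top b}{s}\Big)-Y_i(T_i-Z_i^\top b)\right\}.$$
Keep the $k$ entries of largest magnitude and call the result $\hat\eta_s$.

**Step 2.** Among the fits $g\{(T-Z^\top\hat\eta_s)/s\}$, select the one with least squared error on $\mathcal S_2$. Denote it by $\hat m$ and its parameters by $(\hat\eta,\hat s)$. Use the coordinates $(U,Z)$, where $U=T-Z^\top\hat\eta$, and set
$$\psi(u,z)=\hat s^{-1}g'(u/\hat s)\,(z^\top,u/\hat s)^\top\in\mathbb R^{p+1}.$$
If $\hat s\ge h_1$, let $\mathcal K$ be the identity operator. Otherwise let
$$\mathcal KF(u,z)=\int F(u',z)\,h_1^{-1}\kappa\{(u-u')/h_1\}\,du'.$$

**Step 3.** Let $\mathcal C$ be the set of probability vectors $\pi=(\pi^+,\pi^-)\in\mathbb R^{2(p+1)}$ with $\|\pi\|_2\le k^{-1/2}$. Start from the uniform vector $\pi_1$, and put $\nu=\sqrt{(\hat s\vee h_1)\log p/n_1}$. For $i=1,\dots,n_1$, write $\theta_i=\pi_i^+-\pi_i^-=(\theta_{iz},\theta_{i0})\in\mathbb R^p\times\mathbb R$ and compute
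$$w_i(u,z)=W1\{\theta_{iz}^\top z>0\}+W^2\hat s^{\,a}\operatorname{sgn}\{\theta_i^\top\psi(u,z)\},$$
$$\xi_i=\mathcal K\psi(X_i^t)-\mathcal K(w_i\psi)(X_i^c).$$
Here $X_i^t$ belongs to the $i$th treated unit and $X_i^c$ to the $i$th member of $\mathcal S_3$. Multiply $\pi_i$ entrywise by $\exp\{\nu(\xi_i,-\xi_i)\}$ and normalize to obtain $\tilde\pi_i$. Set $\pi_{i+1}=\arg\min_{\pi\in\mathcal C}\mathrm{KL}(\pi\|\tilde\pi_i)$.

**Step 4.** With $\hat w=n_1^{-1}\sum_iw_i$, report
$$\hat\tau=\frac1n\sum_{i:D_i=1}\{Y_i-\hat m(X_i)\}-\frac1N\sum_{i\in\mathcal S_4}\hat w(X_i)\{Y_i-\hat m(X_i)\}.$$

The algorithm uses $O(n)$ convex programs and one-dimensional integrals.

### 2.3. Comparison with Different Methods

Let $r=Y(0)-\hat m(X)$. Then
$$\hat\tau-\tau=\underbrace{E_Qr-E_P\hat wr}_{\text{bias}}+\frac1n\sum_{i:D_i=1}(r_i-E_Qr)-\frac1N\sum_{i\in\mathcal S_4}\{\hat w(X_i)r_i-E_P\hat wr\}.\tag{2.2}$$
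The weights $dQ/dP$ make the bias zero. Double machine learning (Chernozhukov et al., 2018) estimates these weights, but Assumption 2.2 does not make them estimable.

Informally, link-derivative balancing uses a band of width $\bar\sigma$ around the decision boundary. Its imbalance in sparse directions is about $\sqrt{\rho/\bar\sigma}$, and the first-stage error is about $\sqrt{\bar\sigma\rho}$. Their product is $\rho$ at every signal strength. The usual bound on the Taylor remainder is also $\rho$.

Algorithm 1 reduces both terms. The operator $\mathcal K$ learns the imbalance from the wider band of width $h_1$. The weights are almost constant in $u$, which lets the Taylor remainder cancel across the boundary. Weights learned in the wide band must remain balanced in the narrow one, so Step 3 constructs a weight *function* with a population guarantee.

## 3. Theoretical Properties

Assumptions 2.1–2.3 are maintained unless another model is specified.

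### 3.1. First-Stage Error and Balance

**Lemma 3.1.** *If $\rho_1\to0$, then*
$$\|\hat\eta-\eta\|_2+|\hat s-\sigma|=O_p(\sqrt{\bar\sigma_1\rho_1}).$$
*Moreover, $\hat s/\bar\sigma_1$ and $\bar\sigma_1/\hat s$ are $O_p(1)$.*

**Lemma 3.2.** *Let $I(w)=E_Q\psi-E_Pw\psi$. If $\rho_1\to0$, then*
$$\sup_{\|v\|_0\le3k,\ \|v\|_2\le1}|v^\top I(\hat w)|=O_p\Big(\sqrt{\rho_1/(\hat s\vee h_1)}\Big).$$

### 3.2. Minimax Rates for Causal Parameters

**Theorem 3.1.** *With $n_1=\lfloor n/4\rfloor$,*
$$\hat\tau-\tau=O_p(R_n(\sigma))$$
*uniformly over $\sigma\in[0,1]$ and $\mathcal M(\sigma)$. The ratio $R_n(\hat s)/R_n(\sigma)$ and its reciprocal are also $O_p(1)$.*

Consequently, for a large enough constant $C$, the interval $\hat\tau\pm CR_n(\hat s)$ has any prescribed uniform asymptotic coverage. Its length adapts to the unknown signal strength.

**Theorem 3.2.** *Suppose that $K$ is sufficiently large and $k\le p^{1/2-\gamma}$ for a fixed $\gamma>0$. There is $c>0$ such that, for all large $n$ and every $\sigma\in[0,1]$,*
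$$\inf_{\tilde\tau}\sup_{\mathcal M(\sigma)}\Pr\{|\tilde\tau-\tau|\ge cR_n(\sigma)\}\ge\tfrac13.$$
*This holds even if $\sigma$ and $P$ are known. With $\sqrt{\bar\sigma/n}$ in place of $R_n(\sigma)$, it holds on the submodel $P=Q=N(0,I_{p+1})$.*

The proof hides a sparse index among the covariates so well that it acts as an unobserved confounder. The next three corollaries use the conditions of Theorem 3.2.

**Corollary 3.1.** *If $dQ/dP$ is known, the minimax rate is $\sqrt{\bar\sigma/n}$. The same rate is attainable without this knowledge if and only if*
$$k\log p\ \lesssim\ \sqrt{n\sigma}\ \vee\ n^{2\alpha/(4\alpha+1)}.$$

The rate has three regimes.

| Signal | Range | Order of $R_n(\sigma)$ |
|---|---|---|
| Moderate | $\sigma\ge h$ | $\sqrt{\sigma/n}+d/n$ |
| Strong | $\rho\le\sigma\le h$ | $\sqrt{\sigma/n}+\sqrt\sigma\,(d/n)^{(4\alpha+1)/(4\alpha+2)}$ |
| Nearly or fully separated | $\sigma\le\rho$ | $\sqrt d/n+(d/n)^{(3\alpha+1)/(2\alpha+1)}$ |

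Under separation, the minimax error for the count $n\tau$ is of order $d$ when $\alpha=0$. It is of order $\sqrt d$ when $\alpha=1$ and $d\lesssim n^{2/5}$. No finite smoothness restores the usual threshold $\sqrt n$ across all signal strengths.

**Corollary 3.2.** *The minimax rate for $\mu_c$ over $\mathcal M(\sigma)$ is also $R_n(\sigma)$.*

**Corollary 3.3.** *Replace (2.1) and Assumption 2.2 by the following conditions.*

- *$Y(0)=1\{X^\top\beta^\circ\ge\sigma'\varepsilon\}$, where $\|\beta^\circ\|_2=1$, $\|\beta^\circ\|_0\le k+1$ and $\sigma'\in[\sigma/2,\sigma]$.*
- *For some $\Sigma$ with eigenvalues in $[1/K,K]$, the densities of $P$ and $Q$ relative to $N(0,\Sigma)$ lie in $[1/K,K]$ and are $\alpha$-smooth along every line.*

*The minimax rate for $\tau$ remains $R_n(\sigma)$.*

In this model the coefficient vector has an arbitrary sparse direction, and its norm is exactly $1/\sigma'$.

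### 3.3. Inference for Causal Parameters

Let $\tilde m$ be the fit from Steps 1–2 with training size $\lfloor n/4\rfloor$. Using subscript $i$ for evaluation at $X_i$, define
$$\hat v=\frac1{n^2}\sum_{i:D_i=1}\{\tilde m_i(1-\tilde m_i)+(\tilde m_i-\hat m_i)^2\}+\frac1{N^2}\sum_{i\in\mathcal S_4}\hat w_i^2(Y_i-\hat m_i)^2.$$

**Theorem 3.3.** *Let $L=n/n_1\to\infty$, and suppose that $Ld/\sqrt{n(\sigma+h)}\to0$. Then*
$$(\hat\tau-\tau)/\sqrt{\hat v}\ \xrightarrow{d}\ N(0,1),\qquad \hat v=O_p\{(\sigma+L\rho)/n\}.$$
*In particular, if $k\log p=o(n^{2\alpha/(4\alpha+1)})$ and $L$ grows slowly enough, the usual normal intervals have asymptotically exact coverage uniformly over $\sigma\in[0,1]$.*

These intervals have optimal order of length when $\sigma\gtrsim L\rho$. Otherwise they lose at most $\sqrt L$, which may diverge arbitrarily slowly. Under separation the Bernoulli variance is zero and prediction error supplies all the sampling variation. The term $(\tilde m_i-\hat m_i)^2$ accounts for this error among the treated.

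## 4. Conclusion

Strong outcome signals permit causal inference at rates faster than root-$n$, but they change what must be assumed about treatment assignment. Formula (1.1) gives the cost of unknown assignment and shows how smoothness in one regressor reduces it.

The results determine rates and do not optimize constants. The procedure takes $k$, $\alpha$ and a conservative constant $W$ as inputs, and we have not studied its finite-sample behaviour. The fast rates concern effects in the treated sample. A population effect carries additional sampling error from treatment effect heterogeneity.

## Appendix A: Proofs of Results

For unit $v$, Assumption 2.2 gives $E|v^\top Z|^j\le(C\sqrt j)^j$ in both groups. There is also $c_0\in(0,1)$ such that
$$E_P[\underline f(Z)1\{c_0\le|v^\top Z|\le1/c_0\}]\ge c.\tag{A.1}$$
Indeed, the complement of this event contributes at most $Kc_0^2\{1+E_P(v^\top Z)^4\}$ to $E_P[\underline f(Z)(v^\top Z)^2]\ge1/K$.

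Conditional densities of $T-Z^\top b$ given $Z$ are translates of $f_P,f_Q$. They are therefore $\alpha$-smooth, and in particular satisfy $|f(u\mid z)-f(0\mid z)|\le K|u|^a$.

**Lemma A.1.** *For $s>0$, $\sigma\in[0,1]$ and $b\in\mathbb R$, put $e=|b|+|\sigma-s|$, $F(u)=\Pr(b+\sigma\varepsilon\le u)$, $\hat F(u)=g(u/s)$ and*
$$\Delta(u)=F(u)-\hat F(u)+s^{-1}g'(u/s)\{b+(\sigma-s)u/s\}.$$
*Then:*

1. *$\int|F-\hat F|\le Ce$, $\ \int(F-\hat F)^2\le Ce^2/s$, and $\int\{F(1-\hat F)+\hat F(1-F)\}\le C(s+e)$.*
2. *$\int_{b-1}^{b+1}(F-\hat F)^2\ge c(e\wedge1)^2/\{\sigma+(e\wedge1)\}$.*
3. *$\int\Delta=0$ and $\int|\Delta(u)|(s+|u|)^a\,du\le Ce^2s^{a-1}$.*

**Proof.** Both $b+\sigma\varepsilon$ and $s\varepsilon$ are nondecreasing in $\varepsilon$. Hence $|F-\hat F|(u)$ is the probability that $u$ lies between them. This gives the first bound in part 1. The second follows from $\sup|F-\hat F|\le Ce/s$, which holds by the mean value theorem if $e\le s/2$ and trivially otherwise. The third integrand is at most $2\hat F(1-\hat F)+|F-\hat F|$.

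For part 2, let $w=1\wedge(\sigma+e)$. With probability at least $c$, we have $1/4\le|\varepsilon|\le1/2$ and $b(\sigma-s)\varepsilon\ge0$. On this event the interval between the two variables has length at least $e/4$, and one endpoint lies within $w/2$ of $b$. Thus $\int_{b-w}^{b+w}|F-\hat F|\ge c(e\wedge1)$. Apply Cauchy–Schwarz.

For part 3, symmetry gives $\int(F-\hat F)=-b$, so $\int\Delta=0$. Since $(s+|u|)^a\le s^a(1+|u|/s)$, scaling reduces the bound to
$$\int|\Delta(u)|(1+|u|)\,du\le Ce^2\qquad(s=1,\ \sigma\ge0).$$
If $e\le1/2$, use Taylor's formula. The second derivatives of $(b,\sigma)\mapsto g\{(u-b)/\sigma\}$ along the segment from $(0,1)$ are at most $C(1+|u|)^{-3}$. If $e>1/2$, put $x=|b+(\sigma-1)\varepsilon|$. The interval representation bounds the integral by $E[x(1+|\varepsilon|+x)]+Ce\le C'e^2$. ∎

In the next two proofs, we omit the subscript 1 on $\rho,\bar\sigma,h$.

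**Proof of Lemma 3.1.**

**(1) Concerning the score.** Let $s$ be the smallest grid point exceeding $\sigma$. Then $\rho\le s\le\bar\sigma$ and $s-\sigma\le\rho$. Put $\lambda=W\sqrt{s\log p/n_1}$, $U^0=T-Z^\top\eta$ and $r^0=Y-g(U^0/s)$.

We have $\nabla L_s(\eta)=n_1^{-1}\sum Z_ir_i^0$. Lemma A.1 gives $|E[r^0\mid Z]|\le C\rho$ and $E[|r^0|\mid Z]\le Cs$. In particular, $E|r^0Z_l|^j\le Cs(C\sqrt j)^j$. For large $W$, these bounds and Bernstein's inequality give
$$\|E\nabla L_s(\eta)\|_2\le\lambda\sqrt k,\qquad\|\nabla L_s(\eta)-E\nabla L_s(\eta)\|_\infty\le\lambda/2,$$
the latter with probability tending to one.

A penalized minimizer exists because $G(x)\ge x\vee0$ implies $L_s\ge0$. Suppose that its distance from $\eta$ exceeds $t=M\sqrt{s\rho}$, for fixed $M\ge1$, and let $v$ be its unit direction from $\eta$. The convex objective is nonincreasing along that segment, so
$$t\,v^\top\nabla L_s(\eta+tv)\le\lambda(\|\eta\|_1-\|\eta+tv\|_1)\le\lambda t(2\sqrt k-\|v\|_1).$$
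Consequently,
$$0\le\Gamma(v):=v^\top\{\nabla L_s(\eta+tv)-\nabla L_s(\eta)\}\le3\lambda\sqrt k-\lambda\|v\|_1/2.\tag{A.2}$$
In particular, $\|v\|_1\le6\sqrt k$.

**(2) Concerning the curvature.** The quantity $\Gamma(v)$ averages the nonnegative terms
$$(v^\top Z_i)\big[g(U_i^0/s)-g\{(U_i^0-tv^\top Z_i)/s\}\big].$$
Let $\ell=s\vee t$, which is at most 2 for large $n$. A term is at least $ct/\ell$ whenever $|U_i^0|\le c_0\ell/4$ and $\operatorname{sgn}(U_i^0)v^\top Z_i\ge c_0/2$. For $t\le s$, this follows from $\min_{[-1,1]}g'>0$. For $t>s$, the bracket has magnitude at least $g(0)-g(-c_0/4)$.

Let $\varphi$ be zero below $c_0/2$, one above $c_0$, and linear in between. Then $\Gamma(v)\ge c(t/\ell)A(v)$, where
$$A(v)=\frac1{n_1}\sum_i1\{|U_i^0|\le c_0\ell/4\}\,\varphi\{\operatorname{sgn}(U_i^0)v^\top Z_i\}.$$
By (A.1), $EA(v)\ge c\ell$ for unit $v$. Symmetrization, contraction and Bernstein's maximal inequality give
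$$E\sup_{\|v\|_1\le6\sqrt k}|A(v)-EA(v)|\le C\sqrt k\left(\sqrt{\frac{\ell\log p}{n_1}}+\frac{\log p}{n_1}\right)\le C\sqrt{\ell\rho}\le\frac{C\ell}{\sqrt M},$$
since $\ell\ge M\rho$. With probability at least $1-C/\sqrt M$, it follows that $\Gamma(v)\ge ct$ for all unit $v$ in this set. For large $M$ this contradicts (A.2), whose right side is at most $3W\sqrt{s\rho}$.

Truncation to $k$ entries at most doubles the distance from $\eta$. Hence $\|\hat\eta_s-\eta\|_2=O_p(\sqrt{s\rho})$.

**(3) Concerning the selected fit.** By Lemma A.1(1), this candidate has squared $L^2(P)$ error $O_p(\rho)$. We use the hold-out inequality of Györfi et al. (2002, Theorem 7.1): for $J$ fixed predictors and a response in $[0,1]$, the selected predictor has expected squared $L^2$ error at most twice the best, plus $C(1+\log J)/n_1$. Since $J\le2n_1\le p$, we obtain $E_P(\hat m-m)^2=O_p(\rho)$.

Let $x=1\wedge(\|\hat\eta-\eta\|_2+|\hat s-\sigma|)$. Lemma A.1(2) and (A.1) give $E_P(\hat m-m)^2\ge cx^2/(\sigma+x)$. Therefore $x=O_p(\sqrt{\bar\sigma\rho})=o_p(1)$, which proves the first claim and $\hat s=O_p(\bar\sigma)$. Finally, $\hat s\ge\rho$ implies $\bar\sigma\le2\hat s+O_p(\sqrt{\bar\sigma\hat s})$, so $\bar\sigma=O_p(\hat s)$. ∎

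**Proof of Lemma 3.2.** Condition on $\mathcal S_1,\mathcal S_2$. By Lemma 3.1, we may suppose that $\|\hat\eta-\eta\|_2\le c_0/2$. Write $s=\hat s$ and $H=s\vee h$, so that $\sqrt k\,\nu/H=\sqrt{\rho/H}\le1$.

**(1) Concerning the response.** We first show that
$$\theta_i^\top I(w_i)\le0.\tag{A.3}$$
Omit $i$, and put $g_s(u)=s^{-1}g'(u/s)$ and $\chi(u)=(u/s)g_s(u)$. The left side equals
$$\big\{E_Qg_s\theta_z^\top Z-WE_Pg_s(\theta_z^\top Z)_+\big\}+\theta_0\big\{E_Q\chi-WE_P\chi1\{\theta_z^\top Z>0\}\big\}-W^2s^aE_P|\theta^\top\psi|.$$
The first term is nonpositive when $W\ge K$. Since $\int\chi=0$, smoothness gives $|E[\chi(U)\mid Z]|\le Cs^a$ in each group. The second term is thus at most $C(1+W)|\theta_0|s^a$.

For the third term, use $|\theta^\top\psi(u,z)|+|\theta^\top\psi(-u,z)|\ge2|\theta_0\chi(u)|$. The conditional density of $U$ under $P$ is at least $\underline f(z)$ when $|u|\le s/4$ and $|z^\top(\hat\eta-\eta)|\le1/2$. Hence (A.1) gives $E_P|\theta^\top\psi|\ge c|\theta_0|$. These constants do not depend on $W$, so (A.3) holds for large $W$.

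**(2) Concerning the smoothing.** Let $E_i$ denote expectation given the earlier rounds, and set $\bar\xi_i=E_i\xi_i$. When $s<h$, moving the convolution onto the conditional density changes that density by at most $Ch^\alpha=C\sqrt{\rho/H}$. Also, $w_i$ is bounded and $E\int|v^\top\psi(u,Z)|\,du\le C$ for unit $v$. When $s\ge h$ there is no smoothing error. In both cases,
$$\|\bar\xi_i-I(w_i)\|_2\le C\sqrt{\rho/H}.\tag{A.4}$$
As $\|\theta_i\|_2\le k^{-1/2}$, (A.3) gives $\theta_i^\top\bar\xi_i\le C\nu/H$.

The $l$th coordinates of $\mathcal K\psi$ and $\mathcal K(w_i\psi)$ are bounded by $B(u)|z_l|$, where we set $z_{p+1}=1$, for a function with $\sup B\le C/H$ and $\int B\le C$. Thus $E_i|\xi_{il}|^j\le H(C\sqrt j/H)^j$. Expanding the exponential and using $\nu\le H$ yields
$$E_ie^{\pm\nu\xi_{il}}\le1\pm\nu\bar\xi_{il}+C\nu^2/H.\tag{A.5}$$
The martingale differences therefore have conditional moment generating functions at most $\exp(C\nu^2/H)$ at $\pm\nu$. It follows that
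$$E\Big\|\frac1{n_1}\sum_i(\xi_i-\bar\xi_i)\Big\|_\infty\le\frac{\log(2p+2)}{n_1\nu}+\frac{C\nu}H\le\frac{C'\nu}H.\tag{A.6}$$

**(3) Concerning the accumulated imbalance.** Projection onto a closed convex set satisfies $\mathrm{KL}(\pi\|\pi_{i+1})\le\mathrm{KL}(\pi\|\tilde\pi_i)$ for all $\pi\in\mathcal C$ (Csiszár, 1975). Telescoping gives
$$\nu(\pi^+-\pi^-)^\top\sum_i\xi_i\le\log(2p+2)+\sum_i\log\big\langle\pi_i,e^{\nu(\xi_i,-\xi_i)}\big\rangle.$$
By (A.5), each summand has conditional mean at most $\nu\theta_i^\top\bar\xi_i+C\nu^2/H\le C'\nu^2/H$.

Every $v$ in the lemma equals $2\sqrt k(\pi^+-\pi^-)$ for some $\pi\in\mathcal C$. To construct it, start from $(v_+,v_-)/(2\sqrt k)$ and spread the remaining mass uniformly. The resulting norm is at most $(2\sqrt k)^{-1}+(2p+2)^{-1/2}\le k^{-1/2}$. Hence
$$E\sup_v\frac1{n_1}\sum_iv^\top\xi_i\le C\sqrt k\,\nu/H.$$
Combine this with (A.4), (A.6) and $I(\hat w)=n_1^{-1}\sum_iI(w_i)$. The set of $v$ is symmetric, so Markov's inequality completes the proof. ∎

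**Proof of Theorem 3.1.** We bound (2.2) for any $n_1$ with $\rho_1\to0$. Let $v_*=(\eta-\hat\eta,\sigma-\hat s)$, which has at most $3k$ non-zero entries. Apply Lemma A.1 with $s=\hat s$ and $b=z^\top(\eta-\hat\eta)$. Then $m-\hat m=-v_*^\top\psi+\Delta$, so the bias equals
$$-v_*^\top I(\hat w)+(E_Q\Delta-E_P\hat w\Delta).$$

**(1) Concerning the first term.** Lemmas 3.1 and 3.2 bound it by
$$O_p\Big(\rho_1\sqrt{\bar\sigma_1/(\bar\sigma_1\vee h_1)}\Big).\tag{A.7}$$

**(2) Concerning the remainder.** By construction, $\hat w=w^0(z)+\hat s^aw^1(u,z)$ with $w^0,w^1$ bounded. Since $\int\Delta\,du=0$ for each $z$, we may subtract the conditional density at $u=0$ when computing $E_Q\Delta$ and $E_Pw^0\Delta$. The term involving $w^1$ already has the factor $\hat s^a$. Lemma A.1(3) therefore gives
$$|E_Q\Delta-E_P\hat w\Delta|\le C\hat s^{a-1}\|v_*\|_2^2=O_p(\rho_1\bar\sigma_1^a).$$
This is covered by (A.7) if $\bar\sigma_1\ge h_1$ or $a\ge1/2$. In the remaining case, the same conclusion follows from $h_1\le\rho_1^{1-2\alpha}\le\bar\sigma_1^{1-2\alpha}$.

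**(3) Concerning the sampling terms.** In either group, Lemma A.1(1) gives
$$Er^2\le E|r|\le C(\hat s+\|v_*\|_2)=O_p(\bar\sigma_1).\tag{A.8}$$
The treated sample is independent of $\hat m$, and $\mathcal S_4$ is independent of $(\hat m,\hat w)$. Each centred average in (2.2) is thus $O_p(\sqrt{\bar\sigma_1/n})$.

Take $n_1=\lfloor n/4\rfloor$ and note that $\bar\sigma\vee h\simeq\sigma+h$. This proves the rate. The claim about $R_n(\hat s)$ follows from Lemma 3.1. ∎

**Proof of Theorem 3.2.**

**(1) Concerning the construction.** For a small $c_1\le1/2$, set
$$H=\sigma\vee h,\qquad\delta=c_1\sqrt{\bar\sigma\rho},\qquad\omega=c_1\sqrt{\rho/H}.$$
Then $\delta\le H\le1$, $\omega\le c_1H^\alpha$, and $c_1\bar\sigma\le\sigma+\delta\le2\bar\sigma$.

Form $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. Draw $v$ by independently choosing one coordinate uniformly from each block and giving it the value $k^{-1/2}$. Set $\eta=\delta v$, $Y(1)=1$ and $P=N(0,I_{p+1})$. For $\zeta\in\{0,1\}$, set
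$$\frac{dQ}{dP}(t,z)=1+\zeta\omega e^{-t^2/H^2}\tanh(v^\top z).$$
These laws belong to $\mathcal M(\sigma)$ for large $K$. In particular, (d) follows from $\omega\le H^\alpha$, and (e) from $\underline f(z)\ge\phi(2)1\{|v^\top z|\le1\}$.

Let $O_i=(T_i,Y_i(0))$ for all $2n$ units, including the missing outcomes. The law of $O=(O_i)$ does not depend on $v$. Let $\mathbb M_\zeta$ be the joint law of $O$ and $(Z_i)$, averaged over $v$. Let $\mathbb H_\zeta$ give $O$ the same law, but make the $Z_i$ independent standard normal vectors, independent of $O$. We show that, for small fixed $c_1$ and large $n$,
$$\mathrm{TV}(\mathbb M_\zeta,\mathbb H_\zeta)\le0.05.\tag{A.9}$$

**(2) Concerning the information in each unit.** Given $O$ and $v$, the $Z_i$ are independent with densities $q_i(v^\top z)$ relative to $N(0,I_p)$. The functions $q_i$ depend on $O_i$ but not on $v$. With $V$ standard normal, define
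$$\Lambda=\sum_i\log E_Vq_i(V)^2\ge0.$$
We claim that $E\Lambda\le Cc_1d$, where $C$ does not depend on $c_1$.

Write $m(t,V)=\Pr(\delta V+\sigma\varepsilon\le t\mid V)$ and $\bar m(t)=E_Vm(t,V)$. For a control, $q_i$ equals $q^0=m/\bar m$ if $Y_i=1$, and $q^0=(1-m)/(1-\bar m)$ otherwise. Let $\iota=E\log E_V(q^0)^2$.

Since $E_V(q^0)^2\le\sup q^0$, the quantity $\iota$ is at most the expected binary entropy of $\bar m(T)$. This entropy is at most $C\{\bar m\wedge(1-\bar m)\}^{3/4}$. Chebyshev's inequality gives $\bar m\wedge(1-\bar m)\le1\wedge C(\sigma+\delta)^2/t^2$. Integrating yields $\iota\le C(\sigma+\delta)$.

Suppose next that $\vartheta=\delta/\sigma\le(16K)^{-1/2}$. The inequality $\log x\le x-1$ and the Gaussian Poincaré inequality give
$$\iota\le E\frac{\operatorname{var}_Vm(T,V)}{\bar m(T)\{1-\bar m(T)\}}\le\sigma\vartheta^2\int\frac{E_Vg'(x-\vartheta V)^2}{\bar m(\sigma x)\{1-\bar m(\sigma x)\}}\,dx.$$
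Split the numerator according to the size of $\vartheta V$.

- On $|\vartheta V|\le|x|/2$, Assumption 2.1 gives $g'^2\le C(1+|x|)^{-3}g(1-g)$ at $x-\vartheta V$. By concavity, this event contributes at most $C(1+|x|)^{-3}$ to the integrand.
- The complement has probability at most $2e^{-2Kx^2}$. By symmetry of $V$, the denominator is at least $g(x)\{1-g(x)\}/4$. This is at least $ce^{-Kx^2}$, because the derivative of $\log\{g(1-g)\}$ has magnitude at most $K(1+|x|)$.

The integral is therefore bounded, and $\iota\le C\delta^2/\sigma$. Combining the two estimates gives, for every $\sigma$,
$$\iota\le C\delta^2/(\sigma+\delta)\le Cc_1\rho.$$

For a treated unit, put $b=\omega e^{-T_i^2/H^2}$. Then $|q_i/q^0-1|\le4b$. Writing $x=E_V(q^0-1)^2$, we obtain
$$E_Vq_i^2\le1+2x+32b^2(1+x)\le(1+x)^2(1+32b^2).$$
The treated law of $O_i$ has density at most $3/2$ relative to the control law. Hence $E\log E_Vq_i^2\le3\iota+C\omega^2H\le Cc_1\rho$. This proves the claim.

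**(3) Concerning the mixture.** Gaussian hypercontractivity (Nelson, 1973) states that $E[q(V)q(V')]\le\{E|q(V)|^{1+\varrho}\}^{2/(1+\varrho)}$ for jointly standard normal variables with correlation $\varrho\in[0,1]$. For a density $q$, Jensen's inequality gives $Eq^{1+\varrho}\le(Eq^2)^\varrho$.

Let $v'$ be an independent copy of $v$. Then $k\,v^\top v'$ is binomial with parameters $k$ and $1/\lfloor p/k\rfloor$. Conditional on $O$, the chi-squared divergence of $\mathbb M_\zeta$ from $\mathbb H_\zeta$ thus satisfies
$$1+\chi^2\le E_{v,v'}e^{2\Lambda v^\top v'}\le\exp\{2k^2p^{-1}e^{2\Lambda/k}\}.$$
On $\Lambda\le\gamma d/2$, the right side is at most $\exp(2p^{-\gamma})\to1$. The complementary event has probability at most $Cc_1/\gamma$. This proves (A.9). We now fix $c_1$.

**(4) Concerning the experimental rate.** Under $\mathbb H_0$, given the observed data, the missing outcomes are independent Bernoulli variables with means $\bar m(T_i)$. These means are bounded away from zero and one when $|T_i|\le\sigma\vee\delta$. Since $n\bar\sigma\ge d\to\infty$, the conditional variance of $n\tau$ is at least $cn\bar\sigma$ with probability tending to one.

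By the Berry–Esseen theorem, every estimator then errs by at least $c\sqrt{\bar\sigma/n}$ with $\mathbb H_0$-probability at least $1/2$. With (A.9), this proves the assertion for $P=Q$.

**(5) Concerning unknown assignment.** The observed data have the same law under $\mathbb H_0$ and $\mathbb H_1$, because the treated $T_i$ are standard normal under both. Estimating $\tau$ is equivalent to estimating
$$A=\frac1n\sum_{i:D_i=1}[Y_i(0)-1\{T_i\ge0\}].$$
Its variance is at most $C\bar\sigma/n$. By symmetry of $V$ and $\varepsilon$, its mean is $-\zeta J$, where
$$J=\frac\omega2E\left[\tanh|V|\int_{\sigma\varepsilon-\delta|V|}^{\sigma\varepsilon+\delta|V|}e^{-t^2/H^2}\phi(t)\,dt\right]\ge c\omega\delta\ge c'\rho\sqrt{\bar\sigma/H}.$$
The first inequality restricts the expectation to $|V|,|\varepsilon|\le1$.

If $J\le M\sqrt{\bar\sigma/n}$ for a large fixed $M$, part (4) already proves the theorem. Otherwise $J\gtrsim R_n(\sigma)$, and $|A+\zeta J|<J/4$ with probability at least 0.95 under each $\mathbb H_\zeta$. Any estimator of $A$ lies at distance at least $J/2$ from $-\zeta J$ with probability at least $1/2$, for one of the two values of $\zeta$. By (A.9), its error is at least $J/4$ with $\mathbb M_\zeta$-probability at least 0.4. The supremum over the model is at least this mixture probability. ∎

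**Proof of Corollary 3.1.** Taking $\hat w=dQ/dP$ removes the bias in (2.2). The bound (A.8) and Theorem 3.2 then give the first claim. The bracket in (1.1) is bounded exactly when $d\lesssim\sqrt{n\sigma}\vee\sqrt{nh}$. Finally, $d\lesssim\sqrt{nh}$ is equivalent to $d\lesssim n^{2\alpha/(4\alpha+1)}$. ∎

**Proof of Corollary 3.2.** The difference between $\mu_c$ and $n^{-1}\sum_{i:D_i=1}Y_i(0)$ has second moment at most $C\sigma/n$. This transfers the upper bound. It also transfers the lower bound, with probability $1/4$, when $R_n(\sigma)\ge M\sqrt{\sigma/n}$ for large $M$.

Otherwise $\bar\sigma\le M^2\sigma$, so $n\sigma\to\infty$. Take $P=Q$, $Z_1=1$, and the remaining covariates independent standard normal. Compare $\eta=0$ with $\eta=(x,0,\dots,0)$, where $x=c_2\sqrt{\sigma/n}$. Since $\int g'^2/\{g(1-g)\}<\infty$, the squared Hellinger distance between the samples is at most $Cnx^2/\sigma=Cc_2^2$. The two values of $\mu_c$ differ by at least $c(x/\sigma)n^{-1}\#\{i:D_i=1,|T_i|\le\sigma\}$. This is at least $c'x$ with probability tending to one. The two-point testing bound with small $c_2$ finishes the proof. ∎

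**Proof of Corollary 3.3.** The laws used in Theorem 3.2 belong to this model, with $\sigma'=\sigma/\sqrt{1+\delta^2}$. This gives the lower bound.

For the upper bound, let $b=E_P[X(Y-1/2)]$. Then $\|b\|_2\le C$, and $\sigma'\le1$ implies
$$b^\top\beta^\circ\ge E_P\big[|X^\top\beta^\circ|\{g(|X^\top\beta^\circ|)-1/2\}\big]\ge c_3>0.$$
Set aside $\lfloor n/8\rfloor$ controls from $\mathcal S_4$ and estimate $b$ by their sample mean. Its maximum coordinate error is $o_p(k^{-1/2})$. Set entries smaller in magnitude than $c_3/(4\sqrt{k+1})$ to zero. With probability tending to one, the result has at most $Ck$ non-zero entries, norm at most $C$, and inner product at least $c_3/2$ with $\beta^\circ$. Its unit direction $\hat u$ therefore satisfies $\hat u^\top\beta^\circ\ge c_4>0$.

Put $T=c_4\hat u^\top X$. Let $Z$ be the coordinates of $X$ in an orthonormal basis of $\hat u^\perp$ that contains the standard basis vectors outside the support of $\hat u$. Conditional on the reserved controls, (2.1) holds with $\|\eta\|_0\le Ck$, $\|\eta\|_2\le C$, and scale $c_4\sigma'/(\hat u^\top\beta^\circ)\in[c\sigma,\sigma]$.

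Each conditional density of $T$ is a Gaussian density times a smooth factor bounded above and below. This gives (d), and also $\underline f(z)\ge c\exp\{-C(z^\top b')^2\}$ for some $\|b'\|_2\le C$, which gives (e). Parts (b) and (c) are immediate. Theorem 3.1 applies with larger constants, since its proof needs only $N\gtrsim n$. ∎

**Proof of Theorem 3.3.** The hypotheses imply $\rho_1\to0$. By the proof of Theorem 3.1, the bias divided by $\sqrt{\bar\sigma_1/n}$ is
$$O_p\{Ld/\sqrt{n(\sigma+h)}\}=o_p(1).$$
The first $n_1$ treated units contribute $O_p(\sqrt{n_1\bar\sigma_1}/n)$ to the centred sum in (2.2), which is also negligible.

Condition on those units and on $\mathcal S_1,\mathcal S_2,\mathcal S_3$. The remaining summands are independent, centred and bounded by $C/n$. Their total variance is
$$v_n=\frac{n-n_1}{n^2}\operatorname{var}_Qr+\frac1N\operatorname{var}_P(\hat wr).$$
On $|U|\le\hat s/4$ we have $|r|\ge g(-1)$. Overlap and (A.1) thus give $E_Qr^2\ge c\hat s$ with probability tending to one. By Lemma A.1(1),
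$$(E_Qr)^2+(E_P\hat wr)^2\le C\|v_*\|_2^2=o_p(\hat s).$$
Together with (A.8), these bounds show that $nv_n/\bar\sigma_1$ and its reciprocal are $O_p(1)$. Since $n\bar\sigma_1\to\infty$, the conditional Berry–Esseen theorem gives $(\hat\tau-\tau)/\sqrt{v_n}\xrightarrow{d}N(0,1)$.

It remains to compare $\hat v$ with $v_n$. Its treated summand equals $\tilde m_i(1-2\hat m_i)+\hat m_i^2$, so replacing $\tilde m$ by $m$ changes it by at most $|\tilde m_i-m_i|$. The fit $\tilde m$ is independent of the treated sample. Lemmas 3.1 and A.1 bound the average change by
$$O_p(\sqrt{\bar\sigma\rho})=O_p(\bar\sigma_1/\sqrt L)=o_p(\bar\sigma_1).$$
After this replacement, the two sums in $\hat v$ have bounded nonnegative terms with conditional means $E_Qr^2$ and $E_P\hat w^2r^2$. By (A.8), their averages differ from these means by $O_p(\sqrt{\bar\sigma_1/n})=o_p(\bar\sigma_1)$. Hence $\hat v/v_n\xrightarrow{p}1$. Since $\bar\sigma_1=\sigma+L\rho$, both assertions follow. ∎
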